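# A quadrivariate Attouch–Brezis theorem with separate inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a proper, convex lower semicontinuous function on the product of a Banach space and its dual *corepresentative* if its conjugate majorizes the duality pairing. Consider two such functions, lower semicontinuous for the norm×weak\* topology and subject to the qualification condition of Simons's quadrivariate Attouch–Brezis theorem, together with a third that is bounded on bounded sets. We prove that the inequality which produces a multiplier need only be checked where each function *separately* lies below the pairing, up to an arbitrarily small error for the third. The quadrivariate theorem is a special case. We deduce a sum theorem for the multifunctions defined by the first two functions, which need not be monotone. We also extend the strong maximality of strongly representable multifunctions to all weak×weak\* compact convex antimonotone test sets.

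## 0. Introduction

In [11], Simons proved a quadrivariate version of the Attouch–Brezis theorem [1], unifying results of Simons–Zălinescu [15] and Voisei–Zălinescu [16]. (We state it as Theorem 1.) He applied it to the *strongly representative* functions of Marques Alves and Svaiter [6]. These are the proper, convex lower semicontinuous functions $f$ on $E\times E^*$ such that both $f$ and $f^*$ majorize the duality pairing. He obtained sum theorems for the associated multifunctions, and proved that these multifunctions are strongly maximally monotone.

The theorem has since been extended to Fréchet spaces and marginable functions [12, 13], and Boţ and László [3] have treated such formulas under closedness conditions. In all these results the multiplier comes from an inequality that is assumed on the whole space. As for the sum theorem, the counterexamples to Rockafellar's conjecture in the preprints of Yang [17] and Boţ [2] show that the inequality for $f^*$ cannot be omitted. In this paper we omit the inequality for $f$ instead, and we show that the one for $f^*$ is enough to give a stronger form of the quadrivariate theorem.

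Here is a description of the main result, Theorem 10. Let $A\in L(E,F)$, and let $f$, $g$ and $k$ be proper, convex lower semicontinuous functions on $E\times E^*$, $F\times F^*$ and $E\times E^*$ whose conjugates majorize the pairing. Suppose that $f$ and $g$ are norm×weak\* lower semicontinuous and satisfy the qualification condition of Theorem 1, and that $k$ is bounded on bounded sets. Theorem 1 supplies a multiplier when

$$f(x,x^*-A^{\mathbf T}y^*)+g(Ax,y^*)+k(x,-x^*)\ge0$$

for *all* $(x,x^*,y^*)$. We prove that it is enough to check this, for a single $\varepsilon>0$, at the points where

$$f(x,x^*-A^{\mathbf T}y^*)\le\langle x,x^*-A^{\mathbf T}y^*\rangle,\qquad g(Ax,y^*)\le\langle Ax,y^*\rangle,\qquad k(x,-x^*)\le\varepsilon-\langle x,x^*\rangle .$$

We also prove that such points always exist, and we compute the limit as $\varepsilon\to0$ of the infimum over them. Ordinary convex duality controls only the sum of these three inequalities, each of which is in general nonconvex. No reflexivity is assumed.

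Section 1 collects the results that we quote, and Section 2 introduces corepresentative functions. Section 3 contains the main theorem. Its proof uses Ekeland's principle where [6] and [16] use Cauchy iterations, and it bounds the variable $y^*$ by the Baire category lemma of Rodrigues and Simons [9].

In Section 4, we prove that the multifunctions $\{(x,x^*)\colon f(x,x^*)\le\langle x,x^*\rangle\}$ obey a sum theorem. These include the monotone polars of [7] whenever the given set lies in the graph of a strongly representable multifunction. The monotone case is [16, Theorem 16] and [11, Theorem 15(a)]; see also [14]. Related surjectivity results for maximally monotone multifunctions can be found in Rocco–Martínez-Legaz [8]. The nonmonotone case appears to be new.

In Section 5, we generalize [11, Theorem 17], in which the test sets have the form $\{y\}\times C$ or $C\times\{y^*\}$. Products of two compact convex sets were considered, for subdifferentials, by Zagrodny [18]. Our test sets need not be products, and some of them are not convex.

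In Section 6, we obtain Theorem 1 from the case of Theorem 10 in which the functions do not depend on their second variables. In that case the two theorems say the same thing, and the gain lies in the general case. We do not weaken the qualification condition, we work only in Banach spaces, and we do not treat parallel sums.

## 1. The quadrivariate Attouch–Brezis theorem and four tools

All Banach spaces are real and nonzero. As in [11], $\mathcal{PCLSC}(E)$ is the set of proper, convex lower semicontinuous functions on $E$, $\mathbb I_C$ is the indicator function of $C$, and $A^{\mathbf T}$ is the adjoint of $A$. We write $\pi$ for the projection of a product onto its first factor, $\vee$ for the maximum, and $t^\pm:=(\pm t)\vee0$. The following result is [11, Theorem 3]. We will not use it in any proof.

**Theorem 1.** *Let $X,Y,U,V$ be Banach spaces, $A\in L(X,Y)$, $B\in L(V,U)$, $f\in\mathcal{PCLSC}(X\times U)$ and $g\in\mathcal{PCLSC}(Y\times V)$. Assume that $L:=\bigcup_{\lambda>0}\lambda[\pi\operatorname{dom}g-A(\pi\operatorname{dom}f)]$ is a closed subspace of $Y$, and that $h(x,u):=\inf_{v}[f(x,u-Bv)+g(Ax,v)]$ is never $-\infty$. Then, for all $(x_0^*,u_0^*)\in X^*\times U^*$,*

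$$h^*(x_0^*,u_0^*)=\min_{y^*\in Y^*}\big[f^*(x_0^*-A^{\mathbf T}y^*,u_0^*)+g^*(y^*,B^{\mathbf T}u_0^*)\big].$$

The four parts of the next lemma are due, respectively, to Fan, Glicksberg and Hoffman [5], to Mazur and Orlicz (see [10, Theorem 1.11]), to Rodrigues and Simons [9, Lemma 1], and to Ekeland [4].

**Lemma 2.** (a) *If finitely many real convex functions on a nonempty convex set have a nonnegative maximum at every point, then some convex combination of them is nonnegative.*

(b) *If $s$ is sublinear and real–valued on a vector space, $\chi$ is proper and convex, and $s+\chi\ge0$, then there is a linear functional $\ell\le s$ such that $\ell+\chi\ge0$.*

(c) *Let $X$ and $Y$ be Banach spaces, $Q\in L(X,Y)$, $\chi\in\mathcal{PCLSC}(X)$, and let $L:=\bigcup_{\lambda>0}\lambda Q(\operatorname{dom}\chi)$ be a closed subspace. Then $Q(\{\chi\le\Gamma\})$ is a neighborhood of $0$ in $L$ for some $\Gamma>0$.*

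(d) *Let $H$ be a lower semicontinuous function from a Banach space into $[0,\infty]$, $H(0)<\infty$ and $\delta>0$. Then there is a point $z$ with $H(z)\le H(0)$ that minimizes $H+\delta\|\cdot-z\|$.*

## 2. Corepresentative functions

Let $Z_E:=E\times E^*$, normed by $(\|x\|^2+\|x^*\|^2)^{1/2}$. We write elements of $Z_E^*=E^*\times E^{**}$ as $u=(u^*,u^{**})$, and $\widehat x$ for the image of $x\in E$ in $E^{**}$. Put

$$q(x,x^*):=\langle x,x^*\rangle,\qquad \widetilde q(u):=\langle u^*,u^{**}\rangle,\qquad \iota(x,x^*):=(x^*,\widehat x),\qquad \lfloor b,c\rfloor:=\langle b,\iota c\rangle .$$

We will often use the identities

$$q(b+c)=q(b)+\lfloor b,c\rfloor+q(c),\qquad \widetilde q(u+\iota c)=\widetilde q(u)+\langle c,u\rangle+q(c),$$

and the estimate $|\widetilde q(u+v)-\widetilde q(u)|\le\|u\|\|v\|+\frac12\|v\|^2$.

**Definition 3.** A function $f\in\mathcal{PCLSC}(Z_E)$ is *corepresentative* if $f^*\ge\widetilde q$ on $Z_E^*$. We let $\mathcal Mf\colon E\rightrightarrows E^*$ be the multifunction with graph $\mathcal G(\mathcal Mf):=\{f\le q\}$.

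If also $f\ge q$, then $f$ is strongly representative, $\mathcal Mf$ has the same meaning as in [11], and $\mathcal Mf$ is called *strongly representable*. In this case we will use the following facts from [11, Theorem 13, Lemma 14 and Corollary 19]:

- $\mathcal Mf$ is maximally monotone.
- $b\in\mathcal G(\mathcal Mf)$ exactly when $f^*(\iota b)=q(b)$.
- $\pi\operatorname{dom}f$ lies in the closure of the domain of $\mathcal Mf$.

**Example 4.** The following functions are corepresentative.

(a) The function $\frac12\|\cdot\|^2$, and the affine functions $u-\widetilde q(u)$ with $u\in Z_E^*$.

(b) The function $(x,x^*)\mapsto p(x)$, where $p\in\mathcal{PCLSC}(E)$ and $p(0)\le0$. Its conjugate is $p^*(u^*)+\mathbb I_{\{0\}}(u^{**})$, and $p^*\ge0$.

(c) The Fitzpatrick function $\varphi_T:=\sup_{t\in T}[\lfloor\cdot,t\rfloor-q(t)]$ of a nonempty subset $T$ of $\mathcal G(\mathcal Mf)$, where $f$ is strongly representative. Indeed, $f^*(\iota t)=q(t)$ on $T$, so $\varphi_T\le f$ and $\varphi_T^*\ge f^*$. This function is norm×weak\* lower semicontinuous, and $\mathcal G(\mathcal M\varphi_T)$ is the set of all points monotonically related to $T$.

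**Lemma 5.** *Let $f$ be corepresentative on $Z_E$.*

(a) *If $c\in Z_E$ then $f_c:=f(\cdot+c)-\lfloor\cdot,c\rfloor-q(c)$ is corepresentative, and $f_c-q=(f-q)(\cdot+c)$.*

(b) *If $l\in E^*$ vanishes on $\pi\operatorname{dom}f$ then $f(x,x^*+l)=f(x,x^*)$ for all $(x,x^*)$.*

**Proof.** (a) Direct computation gives the stated identity, and also $f_c^*-\widetilde q=(f^*-\widetilde q)(\cdot+\iota c)$.

(b) If $u\in\operatorname{dom}f^*$ and $t\in\mathbb R$ then $f^*(u)=f^*(u^*+tl,u^{**})\ge\widetilde q(u)+t\langle l,u^{**}\rangle$. Hence $\langle l,u^{**}\rangle=0$. Now apply the Fenchel–Moreau theorem. $\square$

At one point we will have to allow a small defect in the inequality $f^*\ge\widetilde q$, so we include it in the next lemma.

**Lemma 6.** *Let $\mu,\nu,R\ge0$, $f\in\mathcal{PCLSC}(Z_E)$ and*

$$f^*(w)\ge\widetilde q(w)-\nu\big[(\|w^{**}\|-R)^+\big]^2\qquad(w\in Z_E^*).\tag{6.1}$$

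(a) *If $u\in Z_E^*$, $r\in\mathbb R$ and $u\le\mu f+r$ on $\operatorname{dom}f$, then $\widetilde q(u)\le\mu r+\nu[(\|u^{**}\|-\mu R)^+]^2$.*

(b) *Let $b\in\operatorname{dom}f$, $\|\pi b\|\le R$, $u\in Z_E^*$ and, for all $c\in\operatorname{dom}f$,*

$$\langle c-b,u\rangle\le\mu\big[f(c)-f(b)-\lfloor c-b,b\rfloor\big].$$

*Then $\mu^2(f-q)(b)+\widetilde q(u)\le\nu\|u^{**}\|^2$.*

**Proof.** (a) If $\mu>0$ then $f^*(u/\mu)\le r/\mu$, and the result follows from (6.1). If $\mu=0$, choose $u_0$ and $r_0$ with $u_0\le f+r_0$. For $t>0$ we have $u+tu_0\le tf+r+tr_0$. Apply the previous case and let $t\to0$.

(b) Apply (a) to $u+\mu\iota b$, with $r:=\langle b,u\rangle+2\mu q(b)-\mu f(b)$. The result follows because $\widetilde q(u+\mu\iota b)=\widetilde q(u)+\mu\langle b,u\rangle+\mu^2q(b)$ and $\|u^{**}+\mu\widehat{\pi b}\|-\mu R\le\|u^{**}\|$. $\square$

We now give three ways of increasing a corepresentative function. None of them changes its domain, and each preserves norm×weak\* lower semicontinuity and boundedness on bounded sets.

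**Lemma 7.** *Let $f$ be corepresentative on $Z_E$.*

(a) *Let $0\in\operatorname{dom}f$, $0\le\lambda\le1$ and $\beta:=f(0)\vee\lambda f(0)$. Then $f\vee(\lambda f-(1-\lambda)\beta)$ is corepresentative. For $\lambda=0$, this function is $f\vee(-\beta)$.*

(b) *If $\Gamma\ge0$ and $f\le\Gamma$ on the unit ball, then $f\vee(\|\cdot\|-\Gamma-1)$ is corepresentative.*

(c) *Let $\Gamma,\nu,R>0$, let $\Omega:=\{b\colon\|b\|\le\Gamma,\ f(b)\le\Gamma\}$ be nonempty, and put $s(x,x^*):=\sup\langle\pi\Omega,x^*\rangle$. Then $f\vee(s-C)$ satisfies (6.1) for all sufficiently large $C$.*

**Proof.** In each case, let $\psi$ be the new function, and suppose that $w\in Z_E^*$, $r\in\mathbb R$ and $w\le\psi+r$. We must bound $\widetilde q(w)$ in terms of $r$.

(a) Lemma 2(a) gives $\mu\in[\lambda,1]$ such that $w\le\mu f+r'$ on $\operatorname{dom}f$, where $r':=r-(1-\mu)\beta$. Evaluating at $0$, we get $r'\ge-\mu f(0)\ge-\beta$. From Lemma 6(a) with $\nu=0$,

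$$\widetilde q(w)\le\mu r'=r'-(1-\mu)r'\le r'+(1-\mu)\beta=r .$$

In both (b) and (c), $\psi=f\vee(s-C)$ with $s$ continuous and sublinear. Lemma 2(a,b) gives $\mu\in[0,1]$ and $v\in Z_E^*$ such that $v\le s$ and

$$u:=w-(1-\mu)v\le\mu f+r'\ \text{ on }\operatorname{dom}f,\qquad\text{where }r':=r-(1-\mu)C.$$

From Lemma 6(a), $\widetilde q(u)\le\mu r'$.

(b) Here $\|v\|\le1$, $\|u\|\le r'+\Gamma$ and $C=\Gamma+1$. Thus $\widetilde q(w)\le\mu r'+(1-\mu)(r'+\Gamma+\frac12)\le r$.

(c) Here $v^*=0$ and $\|v^{**}\|\le\Gamma$, and

$$\langle u^*,v^{**}\rangle\le\sup\langle\pi\Omega,u^*\rangle\le r'+\Gamma+\Gamma\|u^{**}\|\le r'+\Gamma(1+\Gamma+\|w^{**}\|).$$

Therefore

$$\widetilde q(w)=\widetilde q(u)+(1-\mu)\langle u^*,v^{**}\rangle\le r+(1-\mu)\big[\Gamma(1+\Gamma+\|w^{**}\|)-C\big].$$

If $C\ge\Gamma(1+\Gamma+R)+\Gamma^2/(4\nu)$, the expression in square brackets is at most $\nu[(\|w^{**}\|-R)^+]^2$. $\square$

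## 3. The quadrivariate theorem with separate inequalities

The spaces and maps in this section are arranged as follows.

$$\begin{array}{ccccccc} & & E & \xrightarrow{A} & F & & \\ ]-\infty,\infty] & \xleftarrow{f,k} & \times & & \times & \xrightarrow{g} & ]-\infty,\infty]. \\ & & E^* & \xleftarrow{A^{\mathbf T}} & F^* & & \end{array}$$

We use the following hypotheses.

**(H)** *$E$ and $F$ are Banach spaces and $A\in L(E,F)$. The functions $f$ on $Z_E$ and $g$ on $Z_F$ are corepresentative and norm×weak\* lower semicontinuous, and*

$$L:=\textstyle\bigcup_{\lambda>0}\lambda\big[\pi\operatorname{dom}g-A(\pi\operatorname{dom}f)\big]\text{ is a closed subspace of }F.$$

*The function $k$ on $Z_E$ is corepresentative and bounded on bounded sets.*

Write $(f_1,f_2,f_3):=(f,g,k)$. For $\omega=(x,x^*,y^*)\in E\times E^*\times F^*$, let

$$b_1(\omega):=(x,x^*-A^{\mathbf T}y^*),\qquad b_2(\omega):=(Ax,y^*),\qquad b_3(\omega):=(x,-x^*).$$

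For $\zeta=(w^*,w^{**},v^*)\in E^*\times E^{**}\times F^*$, let

$$u_1(\zeta):=(w^*-A^{\mathbf T}v^*,w^{**}),\qquad u_2(\zeta):=(v^*,A^{\mathbf{TT}}w^{**}),\qquad u_3(\zeta):=(-w^*,w^{**}).$$

Then

$$\textstyle\sum_iq(b_i(\omega))=0,\qquad\sum_i\widetilde q(u_i(\zeta))=0,\qquad\sum_i\langle b_i(\omega),u_i(\zeta)\rangle=0.\tag{$*$}$$

Finally, put

$$\gamma_i(\omega):=(f_i-q)(b_i(\omega)),\qquad \Phi(\omega):=\textstyle\sum_if_i(b_i(\omega))=\sum_i\gamma_i(\omega),$$

$$W_\varepsilon:=\{\omega\colon\ \gamma_1(\omega)\le0,\ \gamma_2(\omega)\le0,\ \gamma_3(\omega)\le\varepsilon\}.$$

We will use two reductions. First, replacing each $f_i$ by $(f_i)_{b_i(\omega_0)}$ as in Lemma 5(a) preserves (H) and replaces $\gamma_i$ by $\gamma_i(\cdot+\omega_0)$. We call this *moving $\omega_0$ to the origin*. Second, increasing the $f_i$ can only shrink $W_\varepsilon$.

Apply Lemma 2(c) to the function $(c_1,c_2)\mapsto f(c_1)\vee g(c_2)\vee\|c_1\|\vee\|c_2\|$ and the map $(c_1,c_2)\mapsto\pi c_2-A\pi c_1$. We obtain $\Gamma,\rho>0$ such that the sets $\Omega_i:=\{c\colon\|c\|\le\Gamma,\ f_i(c)\le\Gamma\}$, $i=1,2$, satisfy

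$$\{l\in L\colon\|l\|\le\rho\}\subset\pi\Omega_2-A(\pi\Omega_1).\tag{$**$}$$

The next lemma is the usual multiplier argument, in a form that does not require the $\psi_i$ to be semicontinuous.

**Lemma 8.** *Assume* (H). *For $i=1,2,3$, let $\psi_i$ be a proper convex function with $\operatorname{dom}\psi_i=\operatorname{dom}f_i$. Suppose that $\psi_1$ and $\psi_2$ are bounded above on $\Omega_1$ and $\Omega_2$, that $\psi_3$ is bounded above on bounded sets, and that $\sum_i\psi_i(b_i(\omega))\ge0$ for all $\omega$. Then $\sum_i\psi_i^*(u_i(\zeta))\le0$ for some $\zeta$.*

**Proof.** For $c_i=(z_i,z_i^*)$, put

$$Q(c_1,c_2,c_3):=(z_1-z_3,\ z_1^*+A^{\mathbf T}z_2^*+z_3^*,\ z_2-Az_1).$$

The kernel of $Q$ consists of the triples $(b_i(\omega))_i$, and $Q$ maps $\prod_i\operatorname{dom}\psi_i$ into $E\times E^*\times L$. On this last space, define the convex function $m(\xi):=\inf\{\sum_i\psi_i(c_i)\colon Q(c_1,c_2,c_3)=\xi\}$. Then $m(0)\ge0$.

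By $(**)$, every sufficiently small $\xi$ is the image of a triple with $c_1\in\Omega_1$, $c_2\in\Omega_2$ and $c_3$ in a fixed bounded set. So $m$ is bounded above near $0$, and thus has a continuous subgradient at $0$. Extend this subgradient to $\zeta\in(E\times E^*\times F)^*$. Then, for all triples,

$$\textstyle\sum_i\psi_i(c_i)\ge\langle Q(c_1,c_2,c_3),\zeta\rangle=\sum_i\langle c_i,u_i(\zeta)\rangle .\qquad\square$$

The following lemma is the main step.

**Lemma 9.** *Assume* (H). *Then $W_\varepsilon\ne\emptyset$ for all $\varepsilon>0$.*

**Proof.** We may suppose that $\varepsilon\le\frac14$.

*Step 1: choice of constants.* Since $0\in L$, $\Phi$ is finite at some point, which we move to the origin. By Lemma 7(a) with $\lambda=0$ and Lemma 7(b), we may also suppose that, for some $C_0\ge0$,

$$f\ge-C_0,\qquad g\ge-C_0,\qquad k\ge\|\cdot\|-C_0 .$$

Choose $m_0\ge1$ with $f(0),g(0)\le m_0^2$ and $k(0)\le m_0$, and let $R_0:=3C_0+2m_0^2+m_0+1$. Since $k$ is convex and bounded on bounded sets, it has a Lipschitz constant $\Lambda$ on the ball of radius $R_0+1$. Put $M:=\Lambda+R_0+1$ and $R:=(1+\|A\|)R_0$. Choose $\delta\in\,]0,1[$ so small that

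$$\delta M+\delta(1+\|A\|^2)M^2<\varepsilon/3.\tag{9.1}$$

Let $\Omega_1,\Omega_2,\Gamma,\rho$ be as in $(**)$ for the present $f$ and $g$, and let $s_i(z,z^*):=\sup\langle\pi\Omega_i,z^*\rangle$. By Lemma 7(c), we can fix $C\ge0$ such that

$$\phi_1:=f\vee(s_1-C)\quad\text{and}\quad\phi_2:=g\vee(s_2-C)$$

satisfy (6.1) with $\nu=\delta$. Let $\phi_3:=k$ and $\eta_i(\omega):=(\phi_i-q)(b_i(\omega))$, and define

$$H:=\sqrt{\eta_1^+}\ \vee\ \sqrt{\eta_2^+}\ \vee\ (\eta_3-\varepsilon)\ \ge0 .$$

It suffices to find a zero of $H$. We have $H(0)\le m_0$. Also, if $H(\omega)\le m_0$ then $(*)$ gives $\sum_i\phi_i(b_i(\omega))\le2m_0^2+m_0+1$. Hence

$$H(\omega)\le m_0\quad\Longrightarrow\quad\|b_3(\omega)\|\le R_0.\tag{9.2}$$

*Step 2: compactness in $y^*$.* Suppose that $(x_n,x_n^*)\to(x,x^*)$ in norm, and that the points $\omega_n:=(x_n,x_n^*,y_n^*)$ satisfy $\limsup_nH(\omega_n)\le m<\infty$. We claim that $H(x,x^*,y^*)\le m$ for some $y^*$.

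For large $n$, $(**)$ and $(*)$ give

$$\rho\|y_n^*|_L\|-\Gamma\|x_n^*\|\le s_1(b_1(\omega_n))+s_2(b_2(\omega_n))\le2C+2(m+1)^2+\langle x_n,x_n^*\rangle .$$

So the restrictions $y_n^*|_L$ are bounded.

Since $0\in\operatorname{dom}f$ and $0\in\operatorname{dom}g$, both $\pi\operatorname{dom}g$ and $A(\pi\operatorname{dom}f)$ lie in $L$. It follows from Lemma 5(b) that $f(b_1(\omega_n))$ and $g(b_2(\omega_n))$ do not change if we add an element of $L^\perp$ to $y_n^*$. The terms involving $s_1$, $s_2$ and $q$ do not change either, since $Ax_n\in L$ for large $n$. By the Hahn–Banach theorem, we may therefore suppose that $(y_n^*)$ is bounded.

Pass to a subnet that converges weak\* to some $y^*$. The values of $q$ converge along this subnet, $\phi_1$ and $\phi_2$ are norm×weak\* lower semicontinuous, and $k$ is continuous. The claim follows.

*Step 3: Ekeland's principle.* By Step 2, the function $(x,x^*)\mapsto\inf_{y^*}H(x,x^*,y^*)$ is lower semicontinuous, and the infimum is attained. Thus Lemma 2(d) gives a point $\omega$ such that, writing $b_i:=b_i(\omega)$ and $m:=H(\omega)$, we have $m\le m_0$ and

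$$H(\omega')\ge m-\delta\|b_3(\omega')-b_3\|\quad\text{for all }\omega'.\tag{9.3}$$

Suppose, for a contradiction, that $m>0$. Let $I$ be the set of those $i\in\{1,2,3\}$ for which the $i$th term in the definition of $H(\omega)$ equals $m$. Put $\alpha_1:=\alpha_2:=1/(2m)$, $\alpha_3:=1$ and

$$\Delta_i(c):=\phi_i(c)-\phi_i(b_i)-\lfloor c-b_i,b_i\rfloor .$$

Let $\omega'$ belong to the convex set $\operatorname{dom}\Phi$, and let $\omega_t:=\omega+t(\omega'-\omega)$. Since $\phi_i$ is convex, for $0<t<1$ we have

$$\eta_i(\omega_t)\le\eta_i(\omega)+t\Delta_i(b_i(\omega'))-t^2q(b_i(\omega')-b_i).$$

Consequently $H(\omega_t)\le m+t\max_{i\in I}\alpha_i\Delta_i(b_i(\omega'))+o(t)$ as $t\to0$. Combining this with (9.3),

$$\max_{i\in I}\alpha_i\Delta_i(b_i(\omega'))+\delta\|b_3(\omega')-b_3\|\ge0 .$$

Lemma 2(a) now gives $t_1,t_2,t_3\ge0$, with sum $1$ and vanishing outside $I$, such that, with $\mu_i:=t_i\alpha_i$,

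$$\textstyle\sum_i\mu_i\Delta_i(b_i(\omega'))+\delta\|b_3(\omega')-b_3\|\ge0\qquad(\omega'\in\operatorname{dom}\Phi).\tag{9.4}$$

*Step 4: the contradiction.* For $i=1,2$, let $\psi_i:=\mu_i\Delta_i$ on $\operatorname{dom}f_i$ and $\psi_i:=\infty$ elsewhere. Let $\psi_3:=\mu_3\Delta_3+\delta\|\cdot-b_3\|$. By (9.4) and Lemma 8, there is $\zeta=(w^*,w^{**},v^*)$ such that the functionals $u_i:=u_i(\zeta)$ satisfy $\sum_i\psi_i^*(u_i)\le0$.

Since $\psi_i(b_i)=0$, we have $\psi_i^*(u_i)\ge\langle b_i,u_i\rangle$. By $(*)$, these three inequalities are equalities. In other words,

$$\langle c-b_i,u_i\rangle\le\psi_i(c)\qquad\text{for all }c\text{ and }i.$$

By Lemma 2(b), $u_3=u+e$, where $\|e\|\le\delta$ and $\langle c-b_3,u\rangle\le\mu_3\Delta_3(c)$ for all $c$. Since $\mu_3\le1$, (9.2) gives $\|u\|\le\Lambda+R_0$. Hence $\|w^{**}\|\le\|u_3\|\le M$ and $|\widetilde q(u_3)-\widetilde q(u)|\le\delta M$. Also, $\|\pi b_i\|\le R$ for each $i$, by (9.2). Three applications of Lemma 6(b) now give

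$$\begin{aligned}
\mu_1^2\eta_1(\omega)+\widetilde q(u_1)&\le\delta M^2,\\
\mu_2^2\eta_2(\omega)+\widetilde q(u_2)&\le\delta\|A\|^2M^2,\\
\mu_3^2\eta_3(\omega)+\widetilde q(u_3)&\le\delta M .
\end{aligned}$$

Adding these and using $(*)$ and (9.1), we obtain $\sum_i\mu_i^2\eta_i(\omega)<\varepsilon/3$.

On the other hand, $\eta_i(\omega)=m^2$ for $i\in I\cap\{1,2\}$, and $\eta_3(\omega)=m+\varepsilon$ if $3\in I$. So

$$\textstyle\sum_i\mu_i^2\eta_i(\omega)=\frac14t_1^2+\frac14t_2^2+(m+\varepsilon)t_3^2\ge\varepsilon\sum_it_i^2\ge\varepsilon/3 .$$

This contradiction shows that $m=0$. $\square$

We can now prove the main result.

**Theorem 10.** *Assume* (H), *and let $\varepsilon>0$.*

(a) *$W_\varepsilon$ is nonempty.*

(b) *Let*

$$D:=\sup_{\omega\in\operatorname{dom}\Phi}\Big[\big(\textstyle\sum_i\gamma_i(\omega)^-\big)^{1/2}-\big(\sum_i\gamma_i(\omega)^+\big)^{1/2}\Big]^+\in[0,\infty].$$

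*Then $-(D+\sqrt\varepsilon)^2\le\inf_{W_\varepsilon}\Phi\le-D^2$. In particular, $\inf_{W_\varepsilon}\Phi\to-D^2$ as $\varepsilon\to0$.*

(c) *The inequality $\Phi\ge0$ holds on $W_\varepsilon$ if, and only if, there exist $w^*\in E^*$, $w^{**}\in E^{**}$ and $v^*\in F^*$ such that*

$$f^*(w^*-A^{\mathbf T}v^*,w^{**})+g^*(v^*,A^{\mathbf{TT}}w^{**})+k^*(-w^*,w^{**})\le0.\tag{10.1}$$

*When (10.1) holds, each of its three terms equals the value of $\widetilde q$ at its argument.*

**Proof.** (a) This is Lemma 9.

(b) On $W_\varepsilon$ we have $\sum_i\gamma_i^+\le\varepsilon$, and so $\Phi\ge-\sum_i\gamma_i^-\ge-(D+\sqrt\varepsilon)^2$. For $0<\eta\le\varepsilon$, the set $W_\eta\subset W_\varepsilon$ is nonempty and $\Phi\le\eta$ on it. This gives the upper bound when $D=0$.

Now let $\omega_0\in\operatorname{dom}\Phi$, and write $\sum_i\gamma_i(\omega_0)^-=a^2$ and $\sum_i\gamma_i(\omega_0)^+=c^2$. Suppose that $a>c\ge0$. We must prove that $\inf_{W_\varepsilon}\Phi\le-(a-c)^2$. If $c=0$ then $\omega_0\in W_\varepsilon$ and $\Phi(\omega_0)=-a^2$, so we suppose that $c>0$.

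Move $\omega_0$ to the origin, and put $\lambda:=c/a$ and $\beta_i:=f_i(0)\vee\lambda f_i(0)$. Then $\sum_i\beta_i=c^2-\lambda a^2=-c(a-c)$. By Lemma 7(a), the three functions

$$f_i\vee\big(\lambda f_i-(1-\lambda)\beta_i\big)$$

satisfy (H). Apply Lemma 9 to them, with $0<\eta\le\varepsilon$ in place of $\varepsilon$. The resulting point $\omega$ lies in $W_\varepsilon$, and $(*)$ gives

$$\lambda\Phi(\omega)+(1-\lambda)c(a-c)\le\eta .$$

That is, $\Phi(\omega)\le-(a-c)^2+\eta/\lambda$. Now let $\eta\to0$.

(c) If $\Phi\ge0$ on $W_\varepsilon$ then $D=0$ by (b). Since $\Phi=\sum_i\gamma_i^+-\sum_i\gamma_i^-$, it follows that $\Phi\ge0$ everywhere. Lemma 8 with $\psi_i=f_i$ now gives (10.1). Conversely, (10.1), $(*)$ and the Fenchel–Young inequality imply that $\Phi\ge0$. The last assertion follows from $(*)$ and the inequalities $f_i^*\ge\widetilde q$. $\square$

**Remark 11.** We cannot take $\varepsilon=0$ in Theorem 10(a) in any nonreflexive space $E$. By James's theorem, there is $x_0^*\in E^*$ of norm one that does not attain its norm. Take

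$$f(x,x^*):=\langle x,x_0^*\rangle+\mathbb I_{\{x_0^*\}}(x^*),\qquad g(y,y^*):=\mathbb I_{\{0\}}(y^*),\qquad k:=\tfrac12\|\cdot\|^2 .$$

Then (H) holds for any $F$ and $A$. However, $\gamma_3=\frac12\|x\|^2+\frac12+\langle x,x_0^*\rangle>0$ on $\operatorname{dom}\Phi$.

## 4. Sums of multifunctions that need not be monotone

Following [14], we call $S\colon E\rightrightarrows E^*$ *quasidense* if, for all $c\in Z_E$,

$$\inf_{b\in\mathcal G(S)}\big[\tfrac12\|b-c\|^2+q(b-c)\big]=0 .$$

Parts (a) and (b) of the next theorem are known to hold for strongly representative $f$ and $g$. Here we do not assume that $f\ge q$ or $g\ge q$. Part (c) should be compared with [11, Theorem 8(a)], where the partial inf–convolution is unrestricted.

**Theorem 12.** *Let $E,F,A,f,g$ be as in* (H), *and let $S:=\mathcal Mf+A^{\mathbf T}(\mathcal Mg)A$.*

(a) *$S$ is quasidense.*

(b) *For all $u\in Z_E^*$, $\ \inf_{b\in\mathcal G(S)}\widetilde q(\iota b-u)\le0$.*

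(c) *Let*

$$h_\circ(x,x^*):=\inf\big\{f(x,x^*-A^{\mathbf T}y^*)+g(Ax,y^*)\colon\ x^*-A^{\mathbf T}y^*\in(\mathcal Mf)x,\ y^*\in(\mathcal Mg)Ax\big\}.$$

*Then $h_\circ^*\ge\widetilde q$. Furthermore, $h_\circ^*(u)=\widetilde q(u)$ if, and only if, there exists $v^*\in F^*$ such that*

$$f^*(u^*-A^{\mathbf T}v^*,u^{**})+g^*(v^*,A^{\mathbf{TT}}u^{**})=\widetilde q(u).\tag{12.1}$$

**Proof.** If $(x,x^*,y^*)\in W_\varepsilon$ then $b:=(x,x^*)\in\mathcal G(S)$.

(a) Given $c=(z,z^*)$, take $k:=(\frac12\|\cdot\|^2)_{(-z,z^*)}$, in the notation of Lemma 5(a). Then $\gamma_3=\frac12\|b-c\|^2+q(b-c)\ge0$, and the result follows from Theorem 10(a).

(b) Take $k:=v-\widetilde q(v)$, where $v:=(-u^*,u^{**})$. Then $k(x,-x^*)=\widetilde q(u)-\langle b,u\rangle$ and $\gamma_3=\widetilde q(\iota b-u)$. Apply Theorem 10(a) again.

(c) Since $h_\circ\le q$ on $\mathcal G(S)$, (b) gives

$$h_\circ^*(u)\ge\sup_{b\in\mathcal G(S)}\big[\langle b,u\rangle-q(b)\big]=\widetilde q(u)-\inf_{b\in\mathcal G(S)}\widetilde q(\iota b-u)\ge\widetilde q(u).$$

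Suppose that $h_\circ^*(u)=\widetilde q(u)$. With $k$ as in (b), we then have $\Phi\ge0$ on $W_\varepsilon$, so (10.1) holds. Since $k^*=\mathbb I_{\{v\}}-\widetilde q(u)$, we must have $(w^*,w^{**})=u$, and (12.1) follows. The converse is a consequence of the Fenchel–Young inequality. $\square$

The remaining inequality for the conjugate cannot be dropped. Indeed, take $g(y,y^*):=\mathbb I_{\{0\}}(y^*)$, so that $S=\mathcal Mf$. If (b) holds for a given $f\in\mathcal{PCLSC}(Z_E)$, then the display in the proof of (c) shows that $f^*\ge\widetilde q$.

We now check that Theorem 12 contains [11, Theorem 15(a)].

**Corollary 13.** *Let $A\in L(E,F)$, let $f$ and $g$ be strongly representative on $Z_E$ and $Z_F$, and let the set $L$ defined in* (H) *be a closed subspace. Then $S:=\mathcal Mf+A^{\mathbf T}(\mathcal Mg)A$ is strongly representable.*

**Proof.** Let $\varphi$ be the Fitzpatrick function of $\mathcal G(\mathcal Mf)$. By Example 4(c) and maximality, $\varphi$ is strongly representative, $\varphi\le f$ and $\mathcal M\varphi=\mathcal Mf$. The third fact quoted after Definition 3 gives

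$$\pi\operatorname{dom}f\subset\pi\operatorname{dom}\varphi\subset\overline{\pi\operatorname{dom}f}.$$

The same applies to $g$. So we can replace $f$ and $g$ by these Fitzpatrick functions without changing $S$ or the closed set $L$, and Theorem 12 applies.

Now $S$ is monotone and $h_\circ=q+\mathbb I_{\mathcal G(S)}$. If $c$ is monotonically related to $\mathcal G(S)$ then $h_\circ^*(\iota c)\le q(c)$, so (12.1) holds with $u=\iota c$. Each of its two terms equals the value of $\widetilde q$ at its argument, so the second fact quoted after Definition 3 gives $c\in\mathcal G(S)$. Thus $S$ is maximally monotone, and its Fitzpatrick function represents it. That function is at most $h_\circ^*\circ\iota$, and hence at most $h_\circ$. Its conjugate is therefore at least $h_\circ^*\ge\widetilde q$. $\square$

## 5. Strong maximal monotonicity

We say that $K\subset Z_E$ is *antimonotone* if $q(c-c')\le0$ for all $c,c'\in K$. It is *strictly antimonotone* if this inequality is strict whenever $c\ne c'$. Strong maximal monotonicity, as defined in [11, Definition 9], is the conclusion of part (b) below for the convex antimonotone sets $\{y\}\times C$ and $C\times\{y^*\}$.

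**Theorem 14.** *Let $E$ be a Banach space and $S\colon E\rightrightarrows E^*$ be strongly representable. Let $K\subset Z_E$ be nonempty, antimonotone and $w(E,E^*)\times w(E^*,E)$–compact. Suppose that*

$$s\in\mathcal G(S)\quad\Longrightarrow\quad\text{there exists }c\in K\text{ such that }q(s-c)\ge0.\tag{14.1}$$

(a) *There exists $c_0\in\mathcal G(S)$ such that $q(b-c_0)\le\sup_{c\in K}q(b-c)$ for all $b\in Z_E$.*

(b) *If $K$ is convex, or if $K$ is strictly antimonotone, then $\mathcal G(S)\cap K\ne\emptyset$.*

**Proof.** (a) Write $(x,x^*)^\flat:=(x,-x^*)$. The set $T:=K^\flat$ is monotone and bounded. Its Fitzpatrick function $k:=\varphi_T$ is Lipschitz and equals $q$ on $T$, and

$$(k-q)(b^\flat)=\sup_{c\in K}q(b-c)\qquad(b\in Z_E).\tag{14.2}$$

By Krein's theorem, the closed convex hull $C$ of $\pi K$ is weakly compact. If $u\in\operatorname{dom}k^*$ then $u\le\sup_{t\in T}\lfloor\cdot,t\rfloor$. In particular, $\langle x^*,u^{**}\rangle\le\sup\langle C,x^*\rangle$ for all $x^*$, and so $u^{**}\in\widehat C$. Thus $\operatorname{dom}k^*\subset\iota(Z_E)$. Since $k=q$ on $T$, we have $k^*(\iota b)\ge k(b)$. Also $k^*(\iota b)+k(b)\ge2q(b)$. Hence $k^*(\iota b)\ge q(b)$, and $k$ is corepresentative.

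Let $f$ be the Fitzpatrick function of $\mathcal G(S)$, let $F:=E$, let $A$ be the identity, and let $g(y,y^*):=\mathbb I_{\{0\}}(y^*)$. Then (H) holds. By (14.1) and (14.2), $\Phi\ge0$ on $W_\varepsilon$.

Theorem 10(c) now gives (10.1). There $v^*=0$, and $(w^*,w^{**})=\iota c_0$ for some $c_0\in Z_E$. Moreover, $f^*(\iota c_0)=q(c_0)$ and $k^*(\iota c_0^\flat)=q(c_0^\flat)$. The first equality says that $c_0\in\mathcal G(S)$. The second gives

$$(k-q)(b^\flat)\ge-q(b^\flat-c_0^\flat)=q(b-c_0),$$

and the result follows from (14.2).

(b) We prove that $c_0\in K$. Translating $K$, we may suppose that $c_0=0$. The inequality in (a) then reads

$$\sup_{c\in K}\big[q(c)-\lfloor b,c\rfloor\big]\ge0\qquad(b\in Z_E).\tag{14.3}$$

Taking $b\in K$ in (a) shows that $q\le0$ on $K$. For $c\in K$ we have $q(c)=\min_{c'\in K}[\lfloor c,c'\rfloor-q(c')]$, so $q$ is upper semicontinuous on $K$ in the given topology. Hence the supremum in (14.3) is attained.

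Fix $b$. For each $t>0$, there is $c_t\in K$ with $t\lfloor b,c_t\rfloor\le q(c_t)\le0$. Taking a cluster point as $t\to0$, and writing $K_0:=\{c\in K\colon q(c)=0\}$, we obtain

$$\text{for all }b\in Z_E,\text{ there exists }c\in K_0\text{ such that }\lfloor b,c\rfloor\le0.\tag{14.4}$$

If $K$ is convex, (14.4) and the separation theorem give $0\in K$.

If $K$ is strictly antimonotone, then $\lfloor c,c\rfloor=0$ and $\lfloor c,c'\rfloor=-q(c-c')>0$ for distinct $c,c'\in K_0$. If $K_0$ had two distinct points, their sum would violate (14.4). So $K_0$ is a singleton $\{c\}$, and (14.4) forces $c=0$. $\square$

**Remark 15.** Let $C\subset E$ be nonempty, weakly compact and convex, and let $T\in L(E,E^*)$ be monotone. Theorem 14(b) applies to $K:=\{(x,-Tx)\colon x\in C\}$. So, if $S$ is strongly representable and $0\notin Sx+Tx$ for all $x\in C$, there is a *single* point $(s,s^*)\in\mathcal G(S)$ such that

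$$\langle s-x,s^*+Tx\rangle<0\qquad\text{for all }x\in C.$$

The same holds if $C$ is any nonempty norm compact set and $T\colon C\to E^*$ is continuous and strictly monotone.

The hypotheses on $K$ in Theorem 14(b) cannot simply be omitted, even when $E=\mathbb R$. Condition (14.1) holds and $\mathcal G(S)\cap K=\emptyset$ in each of the following cases:

- $S=0$ and $K=\{(0,1),(0,-1)\}$. This set is antimonotone, but it is neither convex nor strictly antimonotone.
- $S$ is the identity and $K=\{(t+1,t-1)\colon|t|\le2\}$. This set is convex but not antimonotone.

## 6. Theorem 1 as a special case of Theorem 10

Assume the hypotheses of Theorem 1, and let $r:=h^*(x_0^*,u_0^*)$. By the Fenchel–Young inequality, $r$ is at most each of the sums over which the minimum is taken. Since $0\in L$, $r>-\infty$. So we may suppose that $r\in\mathbb R$, and we must find $y^*$ such that

$$f^*(x_0^*-A^{\mathbf T}y^*,u_0^*)+g^*(y^*,B^{\mathbf T}u_0^*)\le r.\tag{$\dagger$}$$

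For $\xi=(x,u,y,v)$, let

$$\Theta(\xi):=f(x,u)+g(y,v)-\langle x,x_0^*\rangle-\langle u+Bv,u_0^*\rangle+r .$$

Then $\Theta(\xi)\ge0$ whenever $y=Ax$. Let $E:=X\times U\times Y\times V\times\mathbb R$, define $Q\in L(E,Y)$ by $Q(\xi,t):=Ax-y$, and put

$$p(\xi,t):=\sup\{\langle\xi,\xi^*\rangle-t\tau\colon\ (\xi^*,\tau)\in\operatorname{epi}\Theta^*\}.$$

Then $p\in\mathcal{PCLSC}(E)$ is sublinear. We have $p(\xi,t)=t\Theta(\xi/t)$ for $t>0$, and $p(\xi,t)=\infty$ for $t<0$.

Since $0\in L$, there is a point $z_0=(\xi_0,1)\in\operatorname{dom}p\cap\ker Q$. If $z\in\operatorname{dom}p$ and $\eta>0$, then $z+\eta z_0$ lies in $\operatorname{dom}p$, has positive last coordinate, and has the same image under $Q$ as $z$. It follows that $-Q(\operatorname{dom}p)=L$. If also $Qz=0$, then $0\le p(z+\eta z_0)\le p(z)+\eta p(z_0)$. Letting $\eta\to0$, we see that $p\ge0$ on $\ker Q$.

Now apply Theorem 10 with $F:=Y$, the operator $Q$, and the three functions

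$$(z,z^*)\mapsto p(z),\qquad(y,y^*)\mapsto\mathbb I_{\{0\}}(y),\qquad0 .$$

By Example 4(b) and the preceding paragraph, (H) holds and $\Phi\ge0$. In (10.1) we must have $(w^*,w^{**})=0$, so $p^*(-Q^{\mathbf T}v^*)\le0$. Taking $t=1$, this gives $\Theta(x,u,y,v)\ge\langle y-Ax,v^*\rangle$ for all $(x,u,y,v)$, which is $(\dagger)$ with $y^*=v^*$.

## References

[1] H. Attouch and H. Brezis, *Duality for the sum of convex functions in general Banach spaces*, in Aspects of Mathematics and its Applications, Elsevier (1986), 125–133.

[2] R. I. Boţ, *Failure of Rockafellar's sum conjecture via an explicit non-(FPV) operator*, arXiv:2609.13906.

[3] R. I. Boţ and S. László, *On the generalized parallel sum of two maximal monotone operators of Gossez type (D)*, arXiv:1106.2069.

[4] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. **47** (1974), 324–353.

[5] K. Fan, I. Glicksberg and A. J. Hoffman, *Systems of inequalities involving convex functions*, Proc. Amer. Math. Soc. **8** (1957), 617–622.

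[6] M. Marques Alves and B. F. Svaiter, *Brøndsted–Rockafellar property and maximality of monotone operators representable by convex functions in non–reflexive Banach spaces*, arXiv:0802.1895.

[7] J.–E. Martínez-Legaz and B. F. Svaiter, *Monotone operators representable by l.s.c. convex functions*, Set–Valued Anal. **13** (2005), 21–46.

[8] M. Rocco and J.–E. Martínez-Legaz, *On surjectivity results for maximal monotone operators of type (D)*, J. Convex Anal. **18** (2011), 545–576.

[9] B. Rodrigues and S. Simons, *Conjugate functions and subdifferentials in nonnormed situations for operators with complete graphs*, Nonlinear Anal. **12** (1988), 1069–1078.

[10] S. Simons, *From Hahn–Banach to monotonicity*, second edition, Lecture Notes in Mathematics **1693**, Springer (2008).

[11] ——, *Quadrivariate versions of the Attouch–Brezis theorem and strong representability*, preprint (2008).

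[12] ——, *Quadrivariate existence theorems and strong representability*, Optimization **60** (2011), 875–891.

[13] ——, *Marginable functions on Fréchet spaces*, arXiv:1504.05135.

[14] ——, *Quasidense monotone multifunctions*, arXiv:1612.02500.

[15] S. Simons and C. Zălinescu, *Fenchel duality, Fitzpatrick functions and maximal monotonicity*, J. Nonlinear Convex Anal. **6** (2005), 1–22.

[16] M. D. Voisei and C. Zălinescu, *Strongly–representable operators*, arXiv:0802.3640 (2008).

[17] W. Yang, *Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification*, arXiv:2609.10487.

[18] D. Zagrodny, *The maximal monotonicity of the subdifferentials of convex functions: Simons' problem*, Set–Valued Anal. **4** (1996), 301–314.
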